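# PanIC is universal: which targets an information criterion can select, and how fast

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PanIC criteria of Nguyen (2024) consistently estimate the smallest index of least risk, for any finite list of Lipschitz losses on compact, finite-dimensional parameter sets. We ask which functions of the data distribution arise as such an index. They are exactly the lower semicontinuous functions of countably many moments, and one real parameter with an infinitely differentiable loss always suffices. For instance, a one-parameter PanIC decides whether two variables are independent, with no assumption on their distribution. This universality has two costs. First, any loss that decides independence must, under some distribution, have a set of minimisers that is nowhere a manifold. Convex or analytic risks therefore fail in every dimension. Second, the number of parameters limits power, and we determine the optimal trade-off. With $q$ parameters and $n$ observations, the smallest uniformly detectable Wasserstein distance from independence has order exactly $1/(q\log n)$.

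## 1 Introduction

Let $\mathbb X\subset\mathbb R^d$ be a Borel set, let $\mathcal M(\mathbb X)$ be the set of probability laws on it, and let $\mathcal Q\subset\mathcal M(\mathbb X)$. We observe an IID sample $X_1,\dots,X_n$ from an unknown $Q\in\mathcal Q$, with empirical law $\hat Q_n$. Write $Qf=\int f\,dQ$ and $[m]=\{1,\dots,m\}$.

A *problem* consists of parameter sets $\mathbb T_k\subset\mathbb R^{q_k}$ and losses $\ell_k:\mathbb X\times\mathbb T_k\to\mathbb R$, for $k\in[m]$, where $m\ge2$. Its optimal risks and *optimal index* are
$$
v_k(Q)=\min_{\theta\in\mathbb T_k}Q\ell_k(\cdot;\theta),\qquad k^*(Q)=\min\operatorname*{arg\,min}_{k\in[m]}v_k(Q).
$$
An information criterion with positive penalties $P_{k,n}$ estimates this index by
$$
\hat K_n=\min\operatorname*{arg\,min}_{k\in[m]}\{v_k(\hat Q_n)+P_{k,n}\}.
$$
It is a *PanIC* if $P_{k,n}\to0$ and $\sqrt n(P_{l,n}-P_{k,n})\to\infty$ for $k<l$. Nguyen (2024, Thm. 1) proves that every PanIC is consistent for $k^*(Q)$ when the parameter sets are compact and the losses are Lipschitz with a square integrable envelope.

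The prefix *pan* suggests a criterion for everything, and we ask how far this is true. Call any map $\kappa:\mathcal Q\to[m]$ a *target*, and say that a problem *represents* $\kappa$ if $k^*=\kappa$ on $\mathcal Q$. Which targets can be represented? The obvious method takes the law itself as the parameter and uses a proper scoring rule. This needs infinitely many parameters when $\mathcal Q$ is nonparametric, so one might expect PanIC to be confined to finite-dimensional questions.

The question appears to be new. The consistency theory of Sin and White (1996), Baudry (2015), Nguyen (2024) and Westerhout et al. (2024) starts from a given loss. Two other literatures come closer.

The first concerns *elicitation*, in which the target is read from the minimiser of a risk. Elicitable targets have convex level sets (Osband, 1985), and the finite-valued ones are characterised by Lambert and Shoham (2009). Frongillo and Kash (2021) count the parameters needed to elicit a target indirectly. They note that one parameter essentially always suffices if no regularity is imposed, but such an encoding gives no consistency theory. With smooth losses and unique, smoothly varying minimisers, the $r$th central moment already needs $r$ parameters (Jia, 2026).

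The second asks what an arbitrary procedure can decide. Donoho (1988) connects lower semicontinuity with one-sided inference. Dembo and Peres (1994), Genin and Kelly (2017) and Boeken et al. (2026) characterise testability topologically. In particular, Boeken et al. (2026, Thm. 4) show that a null hypothesis has a consistent test with open decision regions and uniform error control under the null exactly when it is weakly closed.

We characterise the representable targets and show that one smooth real parameter represents all of them. The test in the last result can therefore always be replaced by a one-parameter information criterion. We then show that this universality depends on allowing highly non-unique minimisers, and we find sharp bounds on the power attainable with $q$ parameters.

Section 2 states the results, Section 3 gives examples, and Section 4 discusses limitations. Proofs are in the Appendix.

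## 2 Main results

An *envelope* is a Borel function $F:\mathbb X\to[1,\infty)$ with $QF^2<\infty$ for every $Q\in\mathcal Q$. From now on, every problem has losses that are Borel in $x$ and satisfies the following, for some envelope $F$ and each $k\in[m]$.

**A1** $\mathbb T_k$ is non-empty and compact, and $|\ell_k(x;\theta)|\le F(x)$ for all $x$ and $\theta$.

**A2** $|\ell_k(x;\theta)-\ell_k(x;\tau)|\le F(x)\|\theta-\tau\|$ for all $x$, $\theta$ and $\tau$.

These are the assumptions of Nguyen (2024), imposed at every $x$ and for all laws in $\mathcal Q$ at once. If $\mathcal Q=\mathcal M(\mathbb X)$, then $F$ is bounded, since otherwise some discrete law has $QF^2=\infty$.

Our standard PanIC is Nguyen's Sin–White criterion (SWIC),
$$
P_{k,n}=c_k\lambda_n,\qquad \lambda_n=\{\log_+^{(\beta)}(n)/n\}^{1/2},\qquad 0<c_1<\dots<c_m,
$$
where $\log_+^{(\beta)}$ is the $\beta$-fold iterate of $\max\{1,\log(\cdot)\}$. It is strongly consistent when $\beta=1$ (Nguyen, 2024, Thm. 3).

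### 2.1 Representable targets

**Theorem 1.** *For any $\mathcal Q$ and any target $\kappa$, the following are equivalent.*

*(a) Some problem represents $\kappa$.*

*(b) There are an envelope $F$ and Borel functions $f_1,f_2,\dots$, with $|f_j|\le F$, such that $\liminf_i\kappa(Q_i)\ge\kappa(Q)$ whenever $Q_i,Q\in\mathcal Q$ and $Q_if_j\to Qf_j$ for every $j$.*

*(c) $\kappa$ is represented by a nested problem with $\mathbb T_k=[0,k]$ and a common loss $\ell$. This loss is infinitely differentiable in $\theta$, and $|\partial_\theta^r\ell(x;\theta)|\le C_rF(x)$ for an envelope $F$ and constants $C_r$, $r\ge0$.*

**Corollary 1.** *The following are equivalent.*

*(a) There are lower semicontinuous estimators $\tilde K_n:\mathbb X^n\to[m]$ that are consistent for $\kappa(Q)$ at each $Q\in\mathcal Q$ and satisfy $\sup_{Q\in\mathcal Q}\Pr_Q\{\tilde K_n>\kappa(Q)\}\to0$.*

*(b) $\kappa$ is lower semicontinuous for weak convergence.*

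*(c) Theorem 1(c) holds with $F\equiv1$ and a jointly continuous loss.*

*In that case, every SWIC for the problem in (c) has the properties in (a).*

*Remark 1.* An estimator is lower semicontinuous if a sufficiently small perturbation of the sample cannot lower the selected index. Thus, whatever such an estimator can select with uniform control of overfitting, a one-parameter SWIC can select too. The equivalence of (a) and (b) is essentially that of Genin and Kelly (2017) and Boeken et al. (2026). The new statement is (c).

*Remark 2.* Semicontinuity cannot be dropped from Corollary 1(a). On $\mathcal M([0,1])$, let $\kappa=1$ for atomless laws and $\kappa=2$ otherwise. Reporting 2 exactly when the sample has a repeated value is consistent and never overfits.

However, Theorem 1(b) fails. Given $f=(f_j)$, choose $x$ with $f(x)$ in the support of the image of Lebesgue measure under $f$. Conditioning Lebesgue measure on the preimages of shrinking neighbourhoods of $f(x)$ gives atomless laws with $Q_if_j\to f_j(x)$ for every $j$. The point mass at $x$ has index 2.

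### 2.2 The sets of minimisers

Write $\mathbb T_k^*(Q)$ for the set of minimisers of $\theta\mapsto Q\ell_k(\cdot;\theta)$. A point of a set $S\subset\mathbb R^q$ is a *manifold point* if, near it, $S$ coincides with an embedded $C^1$ submanifold, possibly of dimension zero. Every non-empty compact set that is countable, convex or semianalytic has such a point.

The next assumption says that a level set of $\kappa$ is non-convex in infinitely many directions. Section 3 verifies it for independence and for log-concavity.

**H** There are $k<m$ and laws $Q_u\in\mathcal Q$, indexed by $u\in[0,1]^{\mathbb N}$, whose densities with respect to some $R\in\mathcal Q$ depend continuously on $u$ in the supremum norm. For all $u\ne u'$, the midpoint $(Q_u+Q_{u'})/2$ lies in $\mathcal Q$ and
$$
\kappa(Q_u)=k<\kappa\{(Q_u+Q_{u'})/2\}.
$$

**Theorem 2.** *Assume H. In every problem that represents $\kappa$, there is a $u$ for which $\mathbb T_k^*(Q_u)$ has no manifold point. In particular, this set is uncountable.*

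*Remark 3.* Whatever the number of parameters, Theorem 2 excludes convex losses on convex sets and analytic risks on semianalytic sets. It also excludes the unique or isolated minimisers of Sin and White (1996) and Baudry (2015). Nguyen (2024) points out that PanIC does not require even countably many minimisers. That allowance is necessary for universality.

For one-parameter losses, we can locate exactly how much smoothness is compatible with universality.

**Corollary 2.** *Let $(M_r)_{r\ge0}$ be positive and log-convex, with $M_0=1$.*

*(a) If $\sum_rM_r/M_{r+1}<\infty$, then Theorem 1(c) can be achieved with $C_r=M_r$.*

*(b) If the sum diverges, then no target satisfying H is represented by losses on intervals with $|\partial_\theta^r\ell_k|\le C^{r+1}M_rF$ for all $r\ge0$.*

### 2.3 Resolution

Now let $\mathbb X$ be compact and $\mathcal Q=\mathcal M(\mathbb X)$. Let $W(Q,Q')$ be the Wasserstein distance, that is, the supremum of $(Q-Q')g$ over 1-Lipschitz functions $g$. Put $\mathcal C_k=\{Q:\kappa(Q)\le k\}$, and assume that $\mathcal C_1$ is non-empty. The *resolution* of a criterion is
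$$
\rho_n=\sup\{W(Q,\mathcal C_k):k<m,\ Q\in\mathcal Q,\ \Pr\nolimits_Q(\hat K_n\le k)\ge1/2\}.
$$
It measures how far a law can be from $\mathcal C_k$ while the criterion still reports an index of at most $k$ half of the time. A problem *has $q$ parameters* if $q_k\le q$ for all $k$. The bounds below hold for every SWIC.

**Theorem 3.** *Let $\mathbb X$ have $D+1\ge2$ points. For $q\in\mathbb N$, put $s=\min\{q,D\}$ and*
$$
\alpha=\frac{s}{2(s+D)}.
$$

*(a) Every weakly lower semicontinuous target has a representation with $q$ parameters for which $\rho_n\le n^{-\alpha+o(1)}$.*

*(b) There is such a target, with $m=2$, for which every representation with $q$ parameters has $\rho_n\ge n^{-\alpha-o(1)}$.*

**Theorem 4.** *Let $\mathbb X=[0,1]^d$. There are constants $\mathfrak c,\mathfrak C>0$, depending only on $d$, such that the following hold for each $q\in\mathbb N$.*

*(a) Every weakly lower semicontinuous target has a representation with $q$ parameters for which $\rho_n\le\mathfrak C(q\log n)^{-1/d}$ for all large $n$.*

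*(b) There is such a target, with $m=2$, for which every representation with $q$ parameters has $\rho_n\ge\mathfrak c(q\log n)^{-1/d}$ for all large $n$.*

*Remark 4.* When $q\ge D$, the rate $n^{-1/4+o(1)}$ in Theorem 3(a) is also attained by the Brier score with $\mathbb T_k=\mathcal C_k$, whose excess risk is a squared distance. The theorem shows that no loss improves on this exponent in general, and it gives the exact loss of exponent for each smaller $q$.

## 3 Example applications

### 3.1 Finite mixture models

On $\mathcal M(\mathbb R^d)$, let $\kappa(Q)$ be the least $k<m$ such that $Q$ is a mixture of $k$ normal laws with parameters in a fixed compact set. Put $\kappa(Q)=m$ if there is no such $k$.

For $k<m$, the set $\{\kappa\le k\}$ is a continuous image of a compact set, so Corollary 1 applies. A one-parameter SWIC therefore finds the order when some candidate is correct, and reports $m$ when none is. No moment assumption is needed.

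### 3.2 Independence

On $\mathcal M(\mathbb R^2)$, let $\kappa=1$ for product laws and $\kappa=2$ otherwise. Product laws form a weakly closed set. Hence there is one bounded continuous loss $\ell$, smooth in $\theta$, such that
$$
Q\text{ is a product law}\iff\min_{\theta\in[0,1]}Q\ell(\cdot;\theta)=\min_{\theta\in[0,2]}Q\ell(\cdot;\theta).
$$

To verify H, let $\mu_u$ have density $1+\sum_j2^{-j-1}u_j\cos(2\pi jx)$ on $[0,1]$. Take $Q_u=\mu_u^{\otimes2}$, and let $R$ be uniform on the square. The identity
$$
\frac{\mu^{\otimes2}+\nu^{\otimes2}}2-\Big(\frac{\mu+\nu}2\Big)^{\otimes2}=\frac14(\mu-\nu)^{\otimes2}\tag{1}
$$
shows that no midpoint of distinct $Q_u$ is a product law. By Theorem 2, no comparison of finite-dimensional convex risks decides independence, even among laws with bounded densities.

For this target we can find the best resolution.

**Proposition 1.** *Consider independence on $\mathcal M([0,1]^2)$. There are absolute constants $\mathfrak c,\mathfrak C>0$ such that, for each $q$, every representation with $q$ parameters has $\rho_n\ge\mathfrak c/(q\log n)$ for all large $n$, and some representation with $q$ parameters has $\rho_n\le\mathfrak C/(q\log n)$ for all large $n$.*

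For comparison, inequality (4) below gives $\mathrm E_QW(\hat Q_n,Q)=O(n^{-1/2}\log n)$, uniformly over laws on the square. Thresholding $W(\hat Q_n,\mathcal C_1)$ at $n^{-1/2}\log^2n$ thus has resolution $O(n^{-1/2}\log^2n)$. To detect all dependence at distance $\epsilon$, that test needs a sample size polynomial in $1/\epsilon$. Every SWIC needs an exponential one.

### 3.3 Log-concavity

On $\mathcal M([0,1])$, let $\kappa=1$ for log-concave laws, including point masses, and $\kappa=2$ otherwise. These laws form a weakly closed set (Borell, 1974), so Corollary 1 applies.

For H, let $Q_u$ have a continuous log-density with slope $-2^{-j}(1+u_j)$ on $(2^{-j},2^{-j+1})$, for each $j\ge1$. The slope is non-increasing in $x$, so $Q_u$ is log-concave. If $u_j\ne u_j'$, then on the $j$th interval the midpoint density is a sum of two exponentials with different rates, which is strictly log-convex. Thus H holds with $R$ uniform, and Theorem 2 applies.

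## 4 Discussion

The consistency theorem for PanIC covers every weakly lower semicontinuous target, and it already does so with one parameter. The dimension of the parameter has no effect on what can be selected. It governs the resolution, as Theorems 3 and 4 quantify.

Three limitations remain. First, our losses are existence constructions with very irregular sets of minimisers, and we do not propose them for data analysis. The negative results, in contrast, apply to every loss satisfying A1 and A2.

Second, the lower bounds on resolution use the fact that penalty differences dominate $n^{-1/2}$. They do not cover smaller penalties, such as that of the BIC.

Third, Theorems 3 and 4 concern the hardest targets. Proposition 1 shows that a particular target can be easier, and we have no formula for the best resolution of an arbitrary one.

## Appendix

### Technical definitions and results

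We use the following published results.

**T1** If $F$ is bounded, then $\sup_Q\mathrm E_Q\sup_{\theta\in\mathbb T_k}|(\hat Q_n-Q)\ell_k(\cdot;\theta)|=O(n^{-1/2})$ (van der Vaart, 1998, Ex. 19.7 and Cor. 19.35).

**T2** The Hilbert cube $[0,1]^{\mathbb N}$ is not a countable union of finite-dimensional subspaces (Hurewicz, 1928; Engelking, 1978, Sec. 1.8). In particular, it is not a countable union of sets homeomorphic to subsets of $\mathbb R^q$.

**T3** The set $\{0,1\}^N$ contains at least $\exp(N/8)$ words with pairwise Hamming distances at least $N/4$ (the Varshamov–Gilbert lemma; Massart, 2007, Lem. 4.7).

**T4** If $a_0\ge a_1\ge\dots>0$ is summable, there is a smooth probability density supported in $[0,\sum_ra_r]$ whose $r$th derivative is bounded by $2^r/(a_0\cdots a_r)$ for each $r$ (Hörmander, 1990, Thm. 1.3.5).

**T5** Let $(M_r)$ be log-convex with $\sum_rM_r/M_{r+1}=\infty$. If $g$ is smooth on an interval, satisfies $|g^{(r)}|\le C^{r+1}M_r$ for all $r$, and vanishes to infinite order at a point, then $g\equiv0$ (the Denjoy–Carleman theorem; Hörmander, 1990, Thm. 1.3.8).

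Define the *risk gap*
$$
\Delta_k(Q)=\min_{l\le k}v_l(Q)-\min_{l\le m}v_l(Q).
$$
Then $k^*(Q)>k$ if and only if $\Delta_k(Q)>0$. The letter $C$ denotes constants that may change between occurrences.

**Lemma 1.** *Let $F$ be bounded, let $\hat K_n$ be a SWIC, and put $\eta=\min_k(c_{k+1}-c_k)/4$. With probability tending to one uniformly in $Q$, for all $k<m$,*
$$
\Delta_k(Q)\le\eta\lambda_n\implies\hat K_n\le k,\qquad\Delta_k(Q)\ge2c_m\lambda_n\implies\hat K_n>k.
$$

*Proof.* By T1 and Markov's inequality, $\max_l|v_l(\hat Q_n)-v_l(Q)|\le\eta\lambda_n$ with probability tending to one uniformly. Work on this event.

In the first case, some $j\le k$ has risk within $\eta\lambda_n$ of the optimum. The criterion at each $l>k$ exceeds that at $j$ by at least $(4\eta-3\eta)\lambda_n>0$. In the second case, the criterion at each $j\le k$ exceeds that at $k^*(Q)$ by at least $(2c_m-2\eta-c_m)\lambda_n>0$. ∎

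The next lemma is a quantitative form of the convexity of level sets in Osband (1985).

**Lemma 2.** *Suppose that $k^*(Q)=k^*(Q')=k$, $\theta\in\mathbb T_k^*(Q)$ and $\theta'\in\mathbb T_k^*(Q')$. For $t\in[0,1]$ and $\bar Q=(1-t)Q+tQ'$,*
$$
\Delta_k(\bar Q)\le(\bar Q-Q)\{\ell_k(\cdot;\theta)-\ell_k(\cdot;\theta')\}.
$$

*Proof.* Write $g=\ell_k(\cdot;\theta)$ and $g'=\ell_k(\cdot;\theta')$. Since $\min_lv_l$ is concave,
$$
\Delta_k(\bar Q)\le\bar Qg-(1-t)Qg-tQ'g'=tQ'(g-g').
$$
Now use $Q(g-g')\le0$ and $\bar Q-Q=t(Q'-Q)$. ∎

**Lemma 3.** *Let $b_1,b_2,\dots$ be positive integers, and put $\delta_j=\prod_{i\le j}(2b_i)^{-1}$.*

*(a) If $1\le|E_j|\le b_j^q$, there is a bijection $\xi\mapsto\theta(\xi)$ from $\prod_jE_j$ onto a compact subset of $\mathbb R^q$ such that $\|\theta(\xi)-\theta(\xi')\|\ge\delta_j/2$ whenever $\xi$ and $\xi'$ first differ at place $j$.*

*(b) If each $A_{j,k}$ is a non-empty set of at most $b_j^q$ Borel functions bounded in absolute value by $B_j>0$, then some problem with $q$ parameters and bounded envelope has*
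$$
v_k(Q)=\sum_j\frac{\delta_j}{B_j}\min_{a\in A_{j,k}}Qa.
$$

*Proof.* Identify $E_j$ with a subset of $\{0,\dots,b_j-1\}^q$, and put $\theta(\xi)=\sum_j\delta_j\xi_j$. Since $(b_i-1)\delta_i\le(\delta_{i-1}-\delta_i)/2$, the places after $j$ alter each coordinate by at most $\delta_j/2$. This gives the lower bound. It also gives continuity, and hence compactness of the image.

For (b), take $E_j=A_{j,k}$ and give the sequence $(a_j)$ the loss $\sum_j\delta_ja_j/B_j$, which is bounded by 1. Two sequences that first differ at $j$ have losses within $2\sum_{i\ge j}\delta_i\le4\delta_j$. Thus A2 holds. ∎

For a bounded Borel map $f:\mathbb X\to\mathbb R^r$, put
$$
Z_f(Q)=\{z\in\mathbb Z^r:\|Qf-z\|_\infty\le1\},\qquad Z_f=\bigcup_QZ_f(Q).
$$
The difference $Q\|f-z\|^2-\|Qf-z\|^2$ does not depend on $z$. Replacing a coordinate of $z$ by the integer nearest to that coordinate of $Qf$ therefore shows that
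$$
z\notin Z_f(Q)\implies Q\|f-z\|^2>\min_{z'\in\mathbb Z^r}Q\|f-z'\|^2+3/4.\tag{2}
$$

**Lemma 4.** *Let $\kappa_z=\min\{\kappa(Q):z\in Z_f(Q)\}$, with $\kappa_z=m$ for $z\notin Z_f$. Define*
$$
a_{k,z}(x)=\|f(x)-z\|^2-\frac{\min\{k,\kappa_z\}}{2m},\qquad V_k(Q)=\min_{z\in\mathbb Z^r}Qa_{k,z}.
$$
*Then all minimisers lie in $Z_f(Q)$, and $V_1\ge\dots\ge V_m$. If $Q\in\mathcal C_k$, then $V_k(Q)=V_m(Q)$. If $\|Qf-Q'f\|_\infty>2$ for every $Q'\in\mathcal C_k$, then $V_k(Q)-V_m(Q)\ge1/(2m)$.*

*Proof.* The subtracted term lies in $[0,1/2]$ and is non-decreasing in $k$. With (2), this gives the first two claims. If $Q\in\mathcal C_k$, every $z\in Z_f(Q)$ has $\kappa_z\le k$, so $a_{k,z}=a_{m,z}$. Under the last hypothesis, every $z\in Z_f(Q)$ has $\kappa_z>k$, so $a_{k,z}-a_{m,z}\ge1/(2m)$. ∎

### Proofs

#### Proof of Theorem 1

Clearly (c) implies (a).

*(a) implies (b).* Let $(f_j)$ list $F$ and the functions $\ell_k(\cdot;\theta)$, for $\theta$ in a countable dense subset of each $\mathbb T_k$. Suppose that $Q_if_j\to Qf_j$ for all $j$. The risks $\theta\mapsto Q_i\ell_k(\cdot;\theta)$ have bounded Lipschitz constants $Q_iF$ and converge on a dense set, so they converge uniformly. Hence $\Delta_k(Q_i)\to\Delta_k(Q)$. If $k^*(Q)>k$, it follows that $k^*(Q_i)>k$ eventually.

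*(b) implies (c).* Give $\mathcal Q$ the pseudometrisable topology induced by $Q\mapsto(Qf_j)_j$. By (b), each set $\{\kappa>k\}$ is open. A countable base, which includes the empty set, consists of the sets
$$
U(A)=\{Q:\min_{a\in A}Qa>0\},
$$
where $A$ is a non-empty finite set of functions $\pm(f_j-t)/(1+|t|)$ with $t$ rational. All these functions are bounded by $F$. Choose a sequence $(A_j,k_j)_{j\ge1}$, with $k_j\in[m-1]$, such that
$$
\{\kappa>k\}=\bigcup_{j:k_j=k}U(A_j)\qquad(k<m).
$$
Put $A_{j,k}=A_j$ for $k\le k_j$, and $A_{j,k}=A_j\cup\{0\}$ for $k>k_j$. We shall construct a loss and weights $w_j>0$ with
$$
v_k(Q)=\sum_jw_j\min_{a\in A_{j,k}}Qa.\tag{3}
$$
This suffices, because then
$$
v_k(Q)-v_m(Q)=\sum_{j:k_j\ge k}w_j\max\Big\{0,\min_{a\in A_j}Qa\Big\},
$$
which is non-negative, and is positive exactly when $\kappa(Q)>k$.

The construction borrows the rapidly increasing frequencies of the space-filling curve of Schoenberg (1938). Let $\chi$ be smooth and non-decreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1/2,\infty)$. The function $\psi(t)=\chi(t+1/2)-\chi(t-1/2)$ is non-negative, is supported in $[-1/2,1]$, and equals 1 on $[0,1/2]$. Its integer translates sum to 1.

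List $A_j$ as $a_{j,1},\dots,a_{j,N_j-1}$, and add the function $a_{j,0}=\{1-\chi(\theta-k_j)\}a_{j,1}$, which depends on $\theta$. Extend $a_{j,i}$ to $i\in\mathbb Z$ with period $N_j$. With $\omega_0=1$ and $\omega_j=4N_j\omega_{j-1}$, put
$$
g_j(x;\theta)=\sum_{i\in\mathbb Z}\psi(\omega_j\theta-i)\,a_{j,i}(x),\qquad\ell=\sum_jw_jg_j.
$$
At most two terms of $g_j$ are non-zero at any $\theta$, so $|\partial_\theta^rg_j|\le B_{j,r}F$ for finite constants $B_{j,r}$. Choose $w_j>0$ with $w_j\max_{r\le j}B_{j,r}\le2^{-j}$. Then $\ell$ has the derivative bounds in (c), and A1 and A2 hold with a multiple of $F$.

For $\theta\in[0,k]$, the function $g_j(\cdot;\theta)$ is a convex combination of members of $A_{j,k}$. So the left side of (3) is at least the right side.

For the reverse inequality, note that on $[k-1/2,k]$ the functions $a_{j,i}$ are exactly the members of $A_{j,k}$. Also, $g_j=a_{j,i}$ on the interval $I_{j,i}=[i/\omega_j,(i+1/2)/\omega_j]$. Any interval of length $1/(2\omega_{j-1})=2N_j/\omega_j$ contains $I_{j,i}$ for $N_j$ consecutive values of $i$. We may therefore choose nested intervals
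$$
[k-1/2,k]\supset I_{1,i_1}\supset I_{2,i_2}\supset\cdots
$$
such that $a_{j,i_j}$ minimises $Qa$ over $A_{j,k}$ for every $j$. Their common point attains the right side of (3). ∎

#### Proof of Corollary 1

Assume (a), and suppose that $Q_i\to Q$ weakly with $\kappa(Q_i)\le k<\kappa(Q)$. For some fixed large $n$, the open set $G=\{\tilde K_n>k\}$ satisfies $\sup_iQ_i^{\otimes n}(G)<1/2<Q^{\otimes n}(G)$. This contradicts the portmanteau theorem, so (b) holds.

Assume (b). Theorem 1(b) then holds with $F\equiv1$ and $(f_j)$ dense in the unit ball of $C_0(\mathbb R^d)$. The loss constructed above is a uniformly convergent sum of jointly continuous functions, which gives (c).

Assume (c), and use a SWIC. Each $v_k(\hat Q_n)$ is continuous in the sample. The event $\{\hat K_n>k\}$ is a strict inequality between two minima of criterion values, so it is open. Lemma 1 gives both consistency and the uniform bound on overfitting. ∎

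#### Proof of Theorem 2

Write $S_u=\mathbb T_k^*(Q_u)$ and $q=q_k$. If $S_u$ and $S_{u'}$ shared a point, Lemma 2 would give $\Delta_k\{(Q_u+Q_{u'})/2\}=0$. By H, the sets $S_u$ are therefore pairwise disjoint. Since $RF<\infty$, the risk is jointly continuous in $(u,\theta)$. Hence $\{(u,\theta):\theta\in S_u\}$ is compact.

Let $B\subset\mathbb R^q$ be a closed coordinate box with rational vertices, where sides of length zero are allowed. Let $H_B$ be the set of $u$ for which $S_u\cap B$ is a single point, and call that point $\sigma(u)$.

The map $\sigma:H_B\to\mathbb R^q$ is injective by disjointness. It is continuous: if $u_i\to u$ in $H_B$, every limit point of $\sigma(u_i)$ lies in $S_u\cap B$. Its inverse is continuous too: if $\sigma(u_i)\to\sigma(u)$, every limit point $u'$ of $(u_i)$ in the Hilbert cube has $\sigma(u)\in S_{u'}$, and so $u'=u$. Thus $H_B$ is homeomorphic to a subset of $\mathbb R^q$. There are countably many boxes, so by T2 some $u$ belongs to no $H_B$.

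Suppose that this $S_u$ has a manifold point, of dimension $r$. After permuting coordinates, there are non-empty open boxes $U\subset\mathbb R^r$ and $U'\subset\mathbb R^{q-r}$ such that $S_u\cap(U\times U')$ is the graph of a map $h:U\to U'$. Choose a rational $y\in U$ and a closed rational box $B'\subset U'$ containing $h(y)$. The box $\{y\}\times B'$ meets $S_u$ in exactly one point, a contradiction.

Finally, an isolated point is a manifold point. So $S_u$ is a non-empty compact set without isolated points, and is uncountable. ∎

#### Proof of Corollary 2

(a) The sequence $t_r=M_r/M_{r+1}$ is non-increasing and summable, so $\sum_rt_{\max\{r,s\}}\to0$ as $s\to\infty$. Choose $s_1<s_2<\cdots$ such that $a_r=\sum_it_{\max\{r,s_i\}}$ has $\sum_ra_r\le1/2$. Then $(a_r)$ is non-increasing and $a_r/t_r\to\infty$.

In the proof of Theorem 1, take $\chi$ to be the distribution function of the density in T4. Since $t_0\cdots t_{r-1}=1/M_r$,
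$$
\sup_r\frac{\|\chi^{(r)}\|_\infty}{\epsilon^rM_r}<\infty\quad\text{for every }\epsilon>0.
$$
This property is preserved by sums and affine changes of variable. It is also preserved by products, by Leibniz's rule and $M_iM_{r-i}\le M_r$. Hence $|\partial_\theta^rg_j|\le B_jM_rF$, with $B_j$ independent of $r$. Take $w_j=2^{-j}/B_j$.

(b) By dominated convergence, each risk satisfies derivative bounds of the form in T5. At an accumulation point of minimisers, the risk minus its minimum vanishes to infinite order. By T5, every set of minimisers is thus finite or the whole interval. It has a manifold point, contrary to Theorem 2. ∎

#### Proof of Theorem 3

Let $\phi:\mathbb X\to\{0,1\}^D$ list the indicators of $D$ of the points. The distances $W(Q,Q')$, $\|Q\phi-Q'\phi\|_\infty$ and total variation are equivalent up to constants.

(a) Apply Lemma 4 to $f=j!\,\phi$, obtaining functions $a^{(j)}_{k,z}$ and values $V^{(j)}_k$. Let $E_j=\{-j-1,\dots,j+1\}^D$. To $\xi\in\prod_jE_j$, attach the sequence $z_0=0$, $z_j=jz_{j-1}+\xi_j$. For a fixed $Q$, every sequence with $z_j\in Z_{j!\phi}(Q)$ for all $j\ge1$ arises in this way, because it satisfies $\|z_j-jz_{j-1}\|_\infty\le j+1$.

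Use Lemma 3(a) in dimension $s$, with $b_j=\lceil(2j+3)^{D/s}\rceil$. Put $w_j=(j-1)!\,\delta_j$, so that $w_{j+1}/w_j=j/(2b_{j+1})\le1/2$. Define
$$
\ell_k(x;\theta(\xi))=\sum_j\frac{w_j}{(j!)^2}\,a^{(j)}_{k,z_j}(x).
$$
The vectors $y_j=z_j/j!=\sum_{i\le j}\xi_i/i!$ are uniformly bounded. Moreover, $(j!)^{-2}a^{(j)}_{k,z_j}$ differs from $\|\phi-y_j\|^2$ by at most $(j!)^{-2}$. So the loss is bounded.

If $\xi$ and $\xi'$ first differ at $j$, the terms before $j$ agree, and $\|y_i-y_i'\|\le C/(j-1)!$ for all $i\ge j$. The two losses thus differ by at most $C\sum_{i\ge j}w_i/(j-1)!\le2C\delta_j$. This proves A2.

By Lemma 4 and the first paragraph, the risks of all terms can be minimised at once. Hence $v_k=\sum_jw_j(j!)^{-2}V_k^{(j)}$, and $\Delta_k=0$ on $\mathcal C_k$. Since $\log(1/\delta_j)=(D/s)\log j!+O(j)$, Lemma 4 also gives
$$
W(Q,\mathcal C_k)>C/j!\implies\Delta_k(Q)\ge\frac{w_j}{2m(j!)^2}=(j!)^{-1-D/s+o(1)}.
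$$
Now $\log j!/\log(j-1)!\to1$. So for each $\gamma>1+D/s$, there is a $c>0$ with $\Delta_k(Q)\ge cW(Q,\mathcal C_k)^\gamma$ for all $Q$. As each $\mathcal C_k$ is closed, the problem represents $\kappa$. Lemma 1 gives $\rho_n=O(\lambda_n^{1/\gamma})$ for every such $\gamma$, which proves (a).

(b) Let $S=\{0\}\cup\{1/\log i:i\ge3\}$, and take the closed set $\mathcal C_1=\{Q:D\,Q\phi\in S^D\}$. Consider the $N^D$ laws whose coordinates use only $3\le i\le N+2$. Each is at distance at least $2\epsilon_N$ from the rest of $\mathcal C_1$, where $\epsilon_N=c/\{N\log^2(N+2)\}$ for some $c>0$.

Fix a representation with $q$ parameters, and choose an optimal loss $\ell_1(\cdot;\theta)$ for each of these laws. These functions lie in a Lipschitz image of a bounded subset of $\mathbb R^q$. Modulo additive constants, they also lie in a bounded subset of $\mathbb R^D$. By the pigeonhole principle, two of the laws, $Q$ and $Q'$, have optimal losses that differ uniformly by at most $CN^{-D/s}$, up to an additive constant.

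Take $\bar Q$ on the segment between them with $W(\bar Q,Q)=\epsilon_N$. Then $W(\bar Q,\mathcal C_1)=\epsilon_N$, and Lemma 2 gives
$$
\Delta_1(\bar Q)\le C\epsilon_NN^{-D/s}\le CN^{-1-D/s}.
$$
For $N=\lceil n^\alpha\rceil$, this is $O(n^{-1/2})=o(\lambda_n)$. By Lemma 1, $\rho_n\ge\epsilon_N=n^{-\alpha-o(1)}$ for large $n$. ∎

#### Proof of Theorem 4

Let $\mathcal D_i$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-i}$. For a 1-Lipschitz $g$, let $g_i$ take on each such cube the value of $g$ at its centre. Both $|g-g_i|$ and $|g_i-g_{i-1}|$ are at most $\sqrt d\,2^{-i-1}$, and $g_0$ is constant. Telescoping gives the standard bound
$$
W(Q,Q')\le\sqrt d\,\Big\{2^{-j}+\sum_{i=1}^j2^{-i}\sum_{I\in\mathcal D_i}|Q(I)-Q'(I)|\Big\}.\tag{4}
$$

(a) Let $f_j$ have the coordinates $2^{id}4^{j-i}\mathbf 1_I$, for $i\in[j]$ and $I\in\mathcal D_i$. By (4), $\|Qf_j-Q'f_j\|_\infty\le2$ implies $W(Q,Q')\le5\sqrt d\,2^{-j}$.

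For $z\in Z_{f_j}$ and fixed $i$, the $2^{id}$ integers $z_I+1$ are non-negative and sum to at most $2^{id}(4^{j-i}+2)$. There are $\binom{M+L}{L}\le\{\mathrm e(M/L+1)\}^L$ vectors of $L$ non-negative integers with sum at most $M$. Therefore
$$
\log|Z_{f_j}|\le\sum_{i=1}^j2^{id}\log\{\mathrm e(4^{j-i}+3)\}\le C2^{jd},
$$
with $C$ absolute.

Let $A_{j,k}$ consist of the functions $a_{k,z}$, $z\in Z_{f_j}$, from Lemma 4. They are bounded by some $B_j=\exp\{O(j)\}$. Apply Lemma 3(b) with $b_j=\lceil|Z_{f_j}|^{1/q}\rceil$. The resulting problem has $\Delta_k=0$ on $\mathcal C_k$ and, for an absolute constant $C_0$,
$$
W(Q,\mathcal C_k)>5\sqrt d\,2^{-j}\implies\Delta_k(Q)\ge\frac{\delta_j}{2mB_j}\ge\exp\{-C_02^{jd}/q-O(j)\}.
$$
It therefore represents $\kappa$.

Take the largest $j$ with $C_02^{jd}/q\le(\log n)/3$. The last bound is then at least $n^{-1/3-o(1)}$, which eventually exceeds $2c_m\lambda_n$. Lemma 1 gives $\rho_n\le5\sqrt d\,2^{-j}\le\mathfrak C(q\log n)^{-1/d}$.

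(b) In each cube of $\mathcal D_j$, mark the centres of two of its subcubes in $\mathcal D_{j+1}$. A binary word chooses one marked point in each cube, and so defines the uniform law on the chosen points. By T3, there is a set $\mathcal U_j$ of at least $\exp(2^{jd}/8)$ such laws, any two of which differ in at least a quarter of the cubes. Marked points are at least $2^{-j-1}$ apart, so these laws are at least $2^{-j-3}$ apart.

Let $\mathcal C_1$ consist of Lebesgue measure and the sets $\mathcal U_j$, for $j=3,6,9,\dots$. It is closed, because $\mathcal U_j$ is finite and lies within $\sqrt d\,2^{-j}$ of Lebesgue measure.

At least half of the cubes in $\mathcal D_{j+3}$ are at distance at least $2^{-j-3}$ from all centres of $\mathcal D_{j+1}$. Lebesgue measure and the laws in $\mathcal U_{j'}$, for $j'\ge j+3$, give equal mass to all cubes in $\mathcal D_{j+3}$. They are thus at distance at least $2^{-j-4}$ from $\mathcal U_j$. Applying this also to the earlier levels shows that each member of $\mathcal U_j$ is at distance at least $2^{-j-4}$ from the rest of $\mathcal C_1$.

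In any representation with $q$ parameters, two members $Q,Q'$ of $\mathcal U_j$ have minimisers within $C\exp\{-2^{jd}/(8q)\}$ of each other. Take $\bar Q$ on the segment between them with $W(\bar Q,Q)=2^{-j-5}$. By the separation above, Lemma 2 and A2,
$$
W(\bar Q,\mathcal C_1)=2^{-j-5},\qquad\Delta_1(\bar Q)\le C\exp\{-2^{jd}/(8q)\}.
$$
Choose the least multiple $j$ of 3 with $2^{jd}\ge8q\log n$. The gap is then $O(1/n)$, so Lemma 1 gives $\rho_n\ge2^{-8}(8q\log n)^{-1/d}$ for large $n$. ∎

#### Proof of Proposition 1

*Lower bound.* Group the points $i/(2N)$, $i\in[2N]$, into $N$ pairs, and consider uniform laws that use one point from each pair. By T3, there are at least $\exp(N/8)$ of these whose probability vectors are at pairwise $\ell^1$ distance at least $1/2$.

In any representation with $q$ parameters, two of them, $\mu$ and $\nu$, are such that $\mu^{\otimes2}$ and $\nu^{\otimes2}$ have minimisers within $C\exp\{-N/(8q)\}$. By Lemma 2, the midpoint $\bar Q=(\mu^{\otimes2}+\nu^{\otimes2})/2$ has $\Delta_1(\bar Q)\le C\exp\{-N/(8q)\}$.

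Both marginals of $\bar Q$ equal $\bar\mu=(\mu+\nu)/2$. By (1), transporting $\bar Q$ to $\bar\mu^{\otimes2}$ moves mass at least $1/32$ over a distance at least $1/(2N)$. For any product law $Q'$, coupling the marginals separately gives $W(\bar\mu^{\otimes2},Q')\le2W(\bar Q,Q')$. Hence
$$
\frac1{64N}\le W(\bar Q,\bar\mu^{\otimes2})\le3W(\bar Q,\mathcal C_1).
$$
Take $N=\lceil8q\log n\rceil$ and apply Lemma 1.

*Upper bound.* For $N=2^j$, $j\ge1$, partition $[0,1]$ into consecutive intervals $I_1,\dots,I_N$ of equal length, and put $J_s=I_1\cup\dots\cup I_s$. Let $f$ have the coordinates $f_s(x)=N\mathbf 1\{x_1\in J_s\}$, for $s\in[N]$. Each $z\in Z_f(Q)$ is coordinatewise within 1 of the non-decreasing sequence $\lfloor Qf\rfloor$. Thus $|Z_f|\le3^N\binom{2N}N\le12^N$.

For $z\in Z_f$, $s,t\in[N]$ and $\sigma=\pm1$, define
$$
g_{z,s,t,\sigma}(x)=\frac{\mathbf 1\{x_2\in I_t\}}{4N}\big[\sigma\{f_s(x)-z_s\}-1\big].
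$$
These functions are bounded by $(N+2)/(4N)\le1/2$. Let $A_{j,1}=\{\|f-z\|^2:z\in Z_f\}$. Let $A_{j,2}$ contain $A_{j,1}$ and all the functions $\|f-z\|^2-g_{z,s,t,\sigma}$. Put
$$
G_j(Q)=\min_{a\in A_{j,1}}Qa-\min_{a\in A_{j,2}}Qa\ge0.
$$
If $Q$ is a product law, then $Qg_{z,s,t,\sigma}\le0$ for $z\in Z_f(Q)$. By (2), no other $z$ can attain either minimum. Hence $G_j(Q)=0$.

Now let $Q$ be any law, with marginals $\mu$ and $\nu$, and suppose that $G_j(Q)\le1/(4N^2)$. Let $z$ be an integer vector nearest to $Qf$. Then $Qg_{z,s,t,\sigma}\le G_j(Q)$ for all $s,t,\sigma$, and $|z_s-N\mu(J_s)|\le1/2$. Together these give
$$
|Q(J_s\times I_t)-\mu(J_s)\nu(I_t)|\le\frac1N\Big\{\frac32\nu(I_t)+\frac1N\Big\}.\tag{5}
$$

Move both $Q$ and $\mu\otimes\nu$ to the centres of the grid squares, at a total cost of at most $\sqrt2/N$. The two laws have equal mass in row $t$. Transport within that row costs $1/N$ times the sum over $s$ of the left side of (5). Summing over rows gives
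$$
W(Q,\mu\otimes\nu)\le(\sqrt2+5/2)/N<4/N.
$$

Apply Lemma 3(b) with $b_j=\lceil|A_{j,2}|^{1/q}\rceil$ and $B_j=\exp\{O(j)\}$, noting that $|A_{j,2}|\le(1+2N^2)12^N$. The resulting problem has $\Delta_1=0$ on product laws and, for an absolute constant $C_0$,
$$
W(Q,\mathcal C_1)\ge4\cdot2^{-j}\implies\Delta_1(Q)\ge\exp\{-C_02^j/q-O(j)\}.
$$
So it represents independence. Take the largest $j$ with $C_02^j/q\le(\log n)/3$, and apply Lemma 1. ∎
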